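# Short proofs of corrected screening and selection theorems for linear models with nonignorable missing response

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao and Shi stated sure screening, consistency and sparsity theorems for inverse probability weighted screening followed by penalized modal regression. We show that these results do not hold as printed, and we give short, self-contained proofs of corrected versions. One Chernoff bound controls the sampling error and the error of the estimated weights together. Maximizing over a small $\ell_1$ ball then gives sparsity before any rate is known, which removes the dependence on the size of the screened model. We assume sub-Gaussian variables and propensity scores that are bounded below and estimated at a polynomial rate. Screening requires a gap in the marginal correlations that exceeds the estimation noise. The selection results concern a local maximizer and a fixed sparse coefficient vector. They require a centered score, nondegenerate curvature, a regular penalty, and either a screened model of bounded size or a penalty level above the noise.

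**Keywords:** sure screening; variable selection; nonignorable missing response; modal regression; inverse probability weighting

## 1. Introduction

When covariates greatly outnumber observations, variables are often selected in two stages. Marginal screening [2] discards most of them, and a penalty such as SCAD [3] chooses among the rest. If the probability of observing the response depends on the response itself, both stages must be adjusted. Xiao and Shi [1] do so by weighting with an estimated propensity score of the type studied by Shao and Wang [4], and they use the modal criterion of Yao et al. [5] in the second stage. They state three theorems: screening retains all active covariates, the penalized estimator converges at rate $n^{-r/(2r+1)}+a_n$, and its inactive coordinates vanish.

Their screening proof follows Li et al. [6]. It truncates the summands, treats the two parts separately and balances the truncation level. Fan and Song [7] also truncate. Their selection proof follows the fixed-dimensional argument of Fan and Li [3] and does not account for the growth or randomness of the screened set. Arguments that allow growing dimension are longer. Fan and Lv [8] solve the problem on the true support and then verify optimality conditions in the full space. Loh [9] combines restricted strong convexity with a primal-dual witness. Takbiri [10] derives an error bound from restricted strong convexity, and then obtains sparsity and a rate free of the dimension. These three works cover other losses and growing sparsity, which we do not attempt.

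The printed theorems of [1] need repair before they can be proved. The screening theorem is false without a condition on the marginal correlations, for reasons known from [2, 11]. The exponent $r$ is never defined. The rate fails for the recommended model size unless the penalty level is bounded below, and it fails for the global maximizer. We prove all three conclusions under the corrected hypotheses of Section 3. Each correction is either used in the proofs of [1] or called for by an example in Section 4.

The simplification has two parts.

1. We dominate each summand, estimated weight included, by an independent random variable, and apply Chernoff's method once. There is no truncation and no separate remainder for the weights. This one lemma supplies the probability bounds for all three theorems.
2. We maximize over a small $\ell_1$ ball around the true coefficient. Deleting an inactive coordinate stays in the ball and increases the objective, so every maximizer is sparse. The rate then follows from one Taylor expansion in fixed dimension. No candidate solution has to be certified, and no curvature is needed outside the true support.

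The ingredients are classical. The exponential bound is the usual Bernstein computation [12]. The ranking step is standard; see [13, Theorem 4.3] for a recent instance. Localization to a ball and deletion of coordinates go back to [3, Theorem 1 and Lemma 1], and passing from sparsity to a sharper rate also appears in [10, Proposition 1]. Our contribution is their arrangement and the corrected statements.

Section 2 fixes the procedure, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The Appendix contains the proofs.

## 2. Variable selection procedure

### 2.1. Weighted screening and penalized modal regression

Let $(\boldsymbol x_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,Y,\delta)$, where $\boldsymbol x=(X_1,\dots,X_p)^T$ and
$$Y=\boldsymbol x^T\beta_0+\varepsilon .$$
The dimension and the distribution may depend on $n$. Each $X_j$ and $Y$ has mean zero and variance one. The active set $A_0=\{j:\beta_{0j}\ne0\}$ is nonempty, and $Y_i$ is observed when $\delta_i=1$.

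Let $\pi_i=P(\delta_i=1\mid \boldsymbol x_i,Y_i)$, let $\hat\pi_i>0$ be an estimator of it, and write
$$\hat E g=\frac1n\sum_{i=1}^n\frac{\delta_i}{\hat\pi_i}\,g(\boldsymbol x_i,Y_i).$$
Screening estimates $\rho_j=E(X_jY)$ by $\hat\rho_j=\hat E(X_jY)$. The set $\hat A$ consists of the $d$ indices with largest $|\hat\rho_j|$, with ties broken arbitrarily.

Let $\phi$ be the standard normal density, fix $h>0$, and put $\phi_h(t)=\phi(t/h)/h$. Define
$$L(\beta)=\hat E\,\phi_h(Y-\boldsymbol x^T\beta),\qquad Q(\beta)=L(\beta)-\sum_{k=1}^p p_{\lambda_k}(|\beta_k|).$$
The $\lambda_k>0$ are nonrandom, with minimum $\lambda_{\min}$ and maximum $\lambda_{\max}$. The penalty is continuous, and $p_\lambda(t)\ge p_\lambda(0)=0$. On vectors supported in $\hat A$, the function $nQ$ is the objective of [1].

A *local maximizer on $S$* is a local maximizer of $Q$ among vectors supported in $S$. As in the proof in [1], the estimator is a suitable local maximizer on $\hat A$.

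### 2.2. The estimated propensity score

In [1], $\hat\pi_i$ is obtained by chi-square screening, kernel smoothing and the generalized method of moments. Its accuracy is assumed there, as A3 below. We use nothing else about it. In particular, $\hat\pi_i$ may depend on the whole sample.

## 3. Theoretical properties

For Theorems 2 and 3 and Corollary 1, the set $A_0$ and the nonzero coefficients do not depend on $n$. Fix $0<v_0<\min_{k\in A_0}|\beta_{0k}|$. For large $n$ and $k\in A_0$, suppose that $p_{\lambda_k}$ is twice differentiable within distance $v_0$ of $|\beta_{0k}|$, and put
$$a_n=\max_{k\in A_0}|p'_{\lambda_k}(|\beta_{0k}|)|,\qquad b_n=\max_{k\in A_0}\sup_{|v|\le v_0}|p''_{\lambda_k}(|\beta_{0k}|+v)|.$$
Also let
$$\rho_*=\min_{k\in A_0}|\rho_k|,\qquad H=E\{\phi_h''(\varepsilon)\boldsymbol x\boldsymbol x^T\},\qquad \eta_n(N)=n^{-\alpha}+\sqrt{\frac{\log(2N)}{n}},$$
where $\alpha$ comes from A3. Assumptions labeled A keep their numbers from [1], and those labeled B are added.

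**A1:** For some $s_0>0$, $E\exp(s_0X_j^2)$ and $E\exp(s_0Y^2)$ are bounded uniformly in $j$ and $n$.

**A3:** $\max_i|\hat\pi_i-\pi_i|=O_p(n^{-\alpha})$ for some $\alpha>0$.

**A6:** $E\{\phi_h'(\varepsilon)\mid\boldsymbol x\}=0$.

**A7:** For some $c_0>0$, $p_{\lambda_k}(t)\ge c_0\lambda_kt$ whenever $0\le t\le c_0\lambda_k$ and $k\notin A_0$.

**B1:** $\pi_i\ge\pi_0$ for a constant $\pi_0>0$.

**B2:** At most $d$ indices satisfy $|\rho_j|>\rho_*-\gamma_n$, for a sequence $\gamma_n>0$ with $\eta_n(p)=o(\gamma_n)$.

**B3** (for an index set $S$)**:** For some $c>0$, with probability tending to one, $u^THu\le-c\|u\|_2^2$ for all $u$ supported in $S$.

Assumptions A2 and A4 of [1], which concern the construction of $\hat\pi_i$, are not needed. We have stated A7 and $b_n$ on neighborhoods, as the expansions [1, (A.13) and (A.16)] require. The SCAD penalty used in [1] satisfies A7 with $c_0=1$, and it has $a_n=b_n=0$ eventually if $\lambda_{\max}\to0$.

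A lower bound on $\pi_i$ is used tacitly in [1, (A.2) and (A.5)]. Some such condition is unavoidable: if $\pi_i\equiv n^{-2}$, then with probability tending to one no response is observed.

Condition B3 is used in [1] when the quadratic term of the expansion is taken to dominate. It replaces their A5, which says that $E\{\phi_h''(\varepsilon)\mid\boldsymbol x\}<0$. For a fixed set $S$ and a fixed law of $(\boldsymbol x_S,\varepsilon)$, A5 implies B3 whenever the covariates in $S$ are linearly independent.

**Theorem 1.** *Assume A1, A3, B1 and $\eta_n(p)\to0$. Then*
$$\max_{j\le p}|\hat\rho_j-\rho_j|=O_p(\eta_n(p)).$$

*(i) If B2 holds, then $P(A_0\subseteq\hat A)\to1$.*

*(ii) If at least $d$ indices satisfy $|\rho_j|\ge\rho_*+\gamma_n$, where $\gamma_n>0$ and $\eta_n(p)=o(\gamma_n)$, then $P(A_0\subseteq\hat A)\to0$.*

Part (ii) shows that a ranking condition such as B2 cannot be avoided. For $\gamma_n\asymp n^{-\kappa}$, the requirement $\eta_n(p)=o(\gamma_n)$ means that $\alpha>\kappa$ and $\log(2p)=o(n^{1-2\kappa})$. The proof in [1] also needs $\alpha>\kappa$, to discard the weight error, and it allows only $\log p=O(n^b)$ with $b<(1-2\kappa)/3$.

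The count in B2 can be checked as in [7]. Let $\Sigma=\operatorname{cov}(\boldsymbol x)$, with spectral norm $\|\Sigma\|$. Then
$$\|\rho\|_2^2=E\{(\rho^T\boldsymbol x)Y\}\le\|\Sigma\|^{1/2}\|\rho\|_2 ,$$
so at most $\|\Sigma\|/\gamma_n^2$ correlations exceed $\gamma_n$ in absolute value. It therefore suffices that $\rho_*\ge2\gamma_n$ and $d\ge\|\Sigma\|/\gamma_n^2$. This covers $d=[n/\log n]$ when $\gamma_n\asymp n^{-\kappa}$, $\|\Sigma\|=O(n^\tau)$ and $2\kappa+\tau<1$.

For a radius $R_n>0$, define
$$\mathcal B(S)=\{\beta:\ \operatorname{supp}\beta\subseteq S,\ \|\beta-\beta_0\|_1\le R_n\}.$$
Below, $D$ is a nonrandom index set. One may always take $D=\{1,\dots,p\}$. If the screened model is regarded as fixed, as in [1], one may take $D$ to be that model.

**Theorem 2.** *Assume A1, A3, A6, B1 and $b_n\to0$. Let $S$ be a possibly random set of bounded size that satisfies B3 and $P(A_0\subseteq S\subseteq D)\to1$. Suppose that $R_n\to0$ and $\eta_n(|D|)+a_n=o(R_n)$. Then, with probability tending to one, every maximizer $\hat\beta$ of $Q$ over $\mathcal B(S)$ is a local maximizer on $S$. Uniformly over these maximizers,*
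$$\|\hat\beta-\beta_0\|_1=O_p(\eta_n(|D|)+a_n).$$

**Theorem 3.** *Assume A1, A3, A6, A7, B1, $b_n\to0$, and B3 for $A_0$. Let $d$ be arbitrary, with $P(A_0\subseteq\hat A\subseteq D)\to1$. Suppose that $R_n\to0$, $\eta_n(|D|)+a_n=o(R_n)$ and $R_n=o(\lambda_{\min})$. Then, with probability tending to one, every maximizer $\hat\beta$ of $Q$ over $\mathcal B(\hat A)$ is a local maximizer on $\hat A$ and satisfies*
$$\hat\beta_j=0\quad\text{for all }j\notin A_0 .$$
*Uniformly over these maximizers, $\|\hat\beta-\beta_0\|_1=O_p(n^{-\alpha}+n^{-1/2}+a_n)$.*

The last rate involves neither $p$ nor $d$. It is the rate that Theorem 2 gives when $A_0$ is known. Both theorems use A1 only for the covariates. In the notation of [1] they read as follows.

**Corollary 1.** *Assume A1, A3, A6, B1 and $P(A_0\subseteq\hat A\subseteq D)\to1$. Let $r>0$ satisfy*
$$\frac r{2r+1}\le\alpha,\qquad \log(2|D|)=O(n^{1/(2r+1)}).\tag{3.1}$$

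*(a) If $d$ is bounded, B3 holds for $\hat A$, and $a_n,b_n\to0$, then some local maximizer on $\hat A$ satisfies*
$$\|\hat\beta-\beta_0\|_2=O_p(n^{-r/(2r+1)}+a_n).$$

*(b) Let $d$ be arbitrary, let B3 hold for $A_0$, and use SCAD with $\lambda_{\max}\to0$ and $n^{r/(2r+1)}\lambda_{\min}\to\infty$. Then some local maximizer on $\hat A$ has error $O_p(n^{-r/(2r+1)})$ and, with probability tending to one, vanishes outside $A_0$.*

If $\log p=O(n^b)$ with $b<1$, every sufficiently small $r$ satisfies (3.1). If $|D|$ is bounded and $\alpha\ge1/2$, every $r>0$ does.

## 4. Counterexamples to the printed statements

In all the examples, $\delta$ is independent of $(\boldsymbol x,Y)$ with $\pi_i\equiv1/2$, the error is symmetric and independent of $\boldsymbol x$, and the penalty is SCAD with $\lambda_k=1/n$. The propensity belongs to the model of [1], with tilt $e^{\zeta Y}$ and true value $\zeta=0$. We let $\zeta$ range over a compact interval.

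All seven assumptions of [1] then hold for any estimator obeying A3, such as $\hat\pi_i=\pi_i$. Assumptions A1, A2, A6 and A7 are immediate, and so is A5 for normal errors. For A4, the population moment of the instrument $X_j$ is $E(X_je^{\zeta Y})/(2Ee^{\zeta Y})$. It equals $\zeta\rho_j/2$ in Examples 1 and 2, and $\tanh(\zeta\beta_0)/2$ in Example 3. Thus $\zeta=0$ is the only common root, and the moment covariance there is the positive definite matrix $\operatorname{diag}(1,\Sigma)$.

**Example 1** (screening can fail; compare [11]). Let $Z_1,\dots,Z_p,e$ be independent standard normal variables, with $p\ge3$. Fix $0\le\theta\le1/4$, put $\sigma^2=2+\theta^2$, and define
$$X_1=Z_1,\qquad X_2=\frac{Z_2-Z_1}{\sqrt2},\qquad X_j=\frac{Z_2+Z_j}{\sqrt2}\quad(j\ge3),$$
$$Y=\{(1+\theta)X_1+\sqrt2X_2+e\}/\sigma .$$
Then $\sigma\rho_1=\theta$, while $\sigma\rho_j\ge(1-\theta)/\sqrt2>1/2$ for all $j\ge2$. By Theorem 1(ii), $P(A_0\subseteq\hat A)\to0$ whenever $d<p$ and $\log p=o(n)$. This contradicts Theorem 1 of [1]. The case $\theta=1/4$ shows that a lower bound on $\rho_*$ alone would not repair it.

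**Example 2** (the rate needs restrictions on $d$ and $r$). Let $\boldsymbol x\sim N(0,I_p)$, $Y=(X_1+e)/\sqrt2$ with $e\sim N(0,1)$, and $p=d\le n$. The penalty is $1/n$-Lipschitz, so every local maximizer has $|\partial_jL(\hat\beta)|\le1/n$.

The spectral norm of an $n\times p$ standard Gaussian matrix exceeds $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$ [14, Theorem II.13]. For bounded weights, $\nabla L$ is therefore Lipschitz with constant $O_p(1)$, and
$$\|\nabla L(\beta_0)\|_2\le\sqrt p/n+O_p(1)\,\|\hat\beta-\beta_0\|_2.\tag{4.1}$$

(a) Take $d=[n/\log n]$ and $\hat\pi_i=\pi_i$. Given the $(\varepsilon_i,\delta_i)$, the coordinates of $\sqrt n\,\nabla L(\beta_0)$ are independent centered normal variables. Their common variance converges in probability to a positive constant. The left side of (4.1) thus has exact order $(\log n)^{-1/2}$. No local maximizer attains the rate in Theorem 2 of [1], for any $r>0$.

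(b) Take $d=1$, $\alpha<1/2$ and $1/\hat\pi_i=2\{1+n^{-\alpha}\operatorname{sign}(x_{i1}\varepsilon_i)\}$, which satisfies A3. Then
$$L'(\beta_0)=O_p(n^{-1/2})+n^{-\alpha}\{E|\phi_h'(\varepsilon)X_1|+o_p(1)\}.$$
By (4.1), A3 cannot yield a rate faster than $n^{-\alpha}$.

**Example 3** (the global maximizer can be inconsistent). Let $p=d=1$ and $\hat\pi_i=\pi_i$. Let $X_1=\pm1$ with equal probabilities, let $\varepsilon=-1,0,1$ with probabilities $0.34,0.32,0.34$, and take $\beta_0=\sqrt{0.32}$. Since $(z^2-1)e^{-z^2/2}\le2e^{-3/2}<0.45$,
$$E\phi_h''(\varepsilon)\le h^{-3}\phi(0)(-0.32+0.68\times0.45)<0$$
for every $h$, so A5 holds.

Put $M(u)=E\phi_h(\varepsilon-uX_1)$. As $h\to0$, we have $hM(1)\to0.34\,\phi(0)$ and $hM(0)\to0.32\,\phi(0)$. Fix $h$ with $M(1)>M(0)$. Then $Q(\beta_0+1)-Q(\beta_0)$ converges in probability to a positive number, while $Q$ has a bounded Lipschitz constant. With probability tending to one, all global maximizers stay a fixed distance from $\beta_0$.

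## 5. Conclusions

Under the hypotheses of Section 3, the three conclusions of [1] follow from one exponential bound and two comparisons of the objective function. The argument allows a wider range of dimensions for screening. When the penalty level exceeds the noise, it also allows a random screened set of any size that contains the active variables. It does not verify A3 for the propensity estimator of [1], and it does not show that the algorithm of [1] finds the local maximizer studied here.

## Appendix: Proofs of theorems

Constants denoted by $C$ do not depend on $n$.

**Lemma 1.** *Assume A3 and B1. Let $\mathcal G$ be a nonrandom family of at most $N$ functions of $(\boldsymbol x,Y)$, possibly depending on $n$. Suppose that $Ee^{|g|/K}\le K$ for all $g\in\mathcal G$ and a constant $K\ge1$. If $\eta_n(N)\to0$, then*
$$\max_{g\in\mathcal G}|\hat Eg-Eg|=O_p(\eta_n(N)).$$

**Proof.** Let $W=\max_i|\pi_i/\hat\pi_i-1|$, which is $O_p(n^{-\alpha})$ by A3 and B1. For $0<t\le\pi_0/(4K)$, put
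$$Z_i=\frac{\delta_i}{\pi_i}\{g(\boldsymbol x_i,Y_i)+t|g(\boldsymbol x_i,Y_i)|\}.$$
These variables are independent and identically distributed, and $\hat Eg\le n^{-1}\sum_iZ_i$ whenever $W\le t$.

We have $EZ_i=Eg+tE|g|$, $|Z_i|\le2|g|/\pi_0$ and $t|Z_i|\le|g|/(2K)$. Hence $E|g|+E(Z_i^2e^{t|Z_i|})\le C$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives
$$Ee^{tZ_i}\le\exp(tEg+Ct^2).$$
By Markov's inequality, $n^{-1}\sum_iZ_i$ exceeds $Eg+(C+1)t$ with probability at most $e^{-nt^2}$. Applying this to each $g$ and $-g$ yields
$$P\Big(\max_{g\in\mathcal G}|\hat Eg-Eg|>(C+1)t\Big)\le2Ne^{-nt^2}+P(W>t).$$
Take $t=M\eta_n(N)$ with $M\ge1$. For large $n$, the right side is at most $2^{1-M^2}+P(W>Mn^{-\alpha})$, which is arbitrarily small for large $M$. □

By A1 and the Cauchy–Schwarz inequality, the moment condition of Lemma 1 holds for all functions bounded by $C(1+U^2+V^2)$ with $U,V\in\{X_1,\dots,X_p,Y\}$.

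**Proof of Theorem 1.** Lemma 1, applied to the functions $X_jY$, gives the first claim. So in both parts, with probability tending to one, $\max_j|\hat\rho_j-\rho_j|<\gamma_n/2$. We work on this event.

(i) If $k\in A_0$ and $|\hat\rho_j|\ge|\hat\rho_k|$, then $|\rho_j|>\rho_*-\gamma_n$. By B2 there are at most $d$ such $j$, including $k$ itself. Hence $k\in\hat A$.

(ii) An active index with $|\rho_k|=\rho_*$ is strictly outranked by at least $d$ indices, so it is not selected. □

For the next two proofs, let $T$ be the maximum of $|\hat Eg-Eg|$ over the functions
$$\phi_h'(\varepsilon)X_j,\qquad\phi_h''(\varepsilon)X_jX_k,\qquad|X_jX_k|,\qquad X_j^2\min(1,R_n|X_j|)\qquad(j,k\in D).$$
There are at most $4|D|^2$ of them, and each derivative of $\phi_h$ is bounded. Lemma 1 therefore gives $T=O_p(\eta_n(|D|))$. Their expectations are, respectively, $0$ by A6, $H_{jk}$, at most $1$, and at most $R_nE|X_j|^3\le CR_n$.

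**Proof of Theorem 2.** Let $m$ be a constant with $|S|\le m$. We work on the event that $A_0\subseteq S\subseteq D$ and the inequality in B3 holds. Then $\mathcal B(S)$ is compact and contains $\beta_0$, so maximizers exist.

Let $\beta_0+u\in\mathcal B(S)$ and $y=\boldsymbol x^Tu$. Since $\phi_h''$ and $\phi_h'''$ are bounded, Taylor's formula gives
$$\phi_h(\varepsilon-y)-\phi_h(\varepsilon)\le-\phi_h'(\varepsilon)y+\tfrac12\phi_h''(\varepsilon)y^2+Cy^2\min(1,|y|).$$
Since $|y|\le\|u\|_1\max_{j\in S}|X_j|$,
$$y^2\min(1,|y|)\le\|u\|_1^2\sum_{j\in S}X_j^2\min(1,R_n|X_j|).$$
Applying $\hat E$, whose weights are nonnegative, we obtain
$$L(\beta_0+u)-L(\beta_0)\le T\|u\|_1+\tfrac12u^THu+Cm(T+R_n)\|u\|_1^2.$$
By B3, $u^THu\le-c\|u\|_1^2/m$. Once $R_n\le v_0$, the active penalty terms decrease by at most $a_n\|u\|_1+b_n\|u\|_1^2$, and the inactive ones cannot decrease. Thus, uniformly on $\mathcal B(S)$,
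$$Q(\beta_0+u)-Q(\beta_0)\le(T+a_n)\|u\|_1-\Big\{\frac c{2m}-o_p(1)\Big\}\|u\|_1^2.$$
The left side is nonnegative at a maximizer. With probability tending to one, every maximizer therefore satisfies
$$\|\hat\beta-\beta_0\|_1\le4m(T+a_n)/c.$$
This is the stated rate. The bound is $o_p(R_n)$, so $\hat\beta$ lies in the relative interior of $\mathcal B(S)$ and is a local maximizer on $S$. □

**Proof of Theorem 3.** We work on the event $A_0\subseteq\hat A\subseteq D$. Since $\phi_h'$ is Lipschitz, uniformly over $j\in\hat A$ and $\beta_0+u\in\mathcal B(\hat A)$,
$$|\partial_jL(\beta_0+u)|\le|\hat E\{\phi_h'(\varepsilon)X_j\}|+C\sum_{k\in\hat A}|u_k|\,\hat E|X_jX_k|\le T+C(1+T)R_n=o_p(\lambda_{\min}).$$

Suppose that a maximizer has $\hat\beta_j\ne0$ for some $j\notin A_0$. Moving this coordinate to zero stays in $\mathcal B(\hat A)$ and changes $L$ by at most $o_p(\lambda_{\min})|\hat\beta_j|$. For large $n$ we have $|\hat\beta_j|\le R_n\le c_0\lambda_{\min}$, so by A7 the penalty decreases by at least $c_0\lambda_{\min}|\hat\beta_j|$. With probability tending to one, any such move strictly increases $Q$, which is a contradiction.

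Hence every maximizer lies in $\mathcal B(A_0)$, and it maximizes $Q$ there as well. Theorem 2 with $S=D=A_0$ gives
$$\|\hat\beta-\beta_0\|_1=O_p(n^{-\alpha}+n^{-1/2}+a_n)=o_p(R_n).$$
So $\hat\beta$ lies in the relative interior of $\mathcal B(\hat A)$ and is a local maximizer on $\hat A$. □

**Proof of Corollary 1.** By (3.1), $\eta=\eta_n(|D|)=O(n^{-r/(2r+1)})$. For (a), apply Theorem 2 with $S=\hat A$ and $R_n=(\eta+a_n)^{1/2}$. For (b), A7 holds and $a_n=b_n=0$ eventually, so Theorem 3 applies with $R_n=(\eta\lambda_{\min})^{1/2}$. □
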